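# Conditioning of randomized local aggregations on undirected graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph signal can be sampled by letting selected nodes report Gaussian linear combinations of the values in their neighborhoods. If no node is sampled twice, the resulting matrix has full row rank on every graph. We ask how ill conditioned it can be. On directed graphs the condition number can be exponential, whereas on undirected graphs with symmetric weights it is polynomial. We show that the remaining case, an undirected graph with independent weights, follows neither behavior. There are planar graphs with $n$ nodes, bounded degree and treewidth two on which the condition number exceeds $\exp(n^\gamma)$ with high probability, for an absolute constant $\gamma>0$. On every undirected graph it is at most $\exp(C\sqrt{n\log n})$, and on every forest it is polynomial. The first two results extend to all the small singular values.

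## I. Introduction

Aggregation sampling acquires a graph signal through linear combinations that nodes can compute locally. Successive aggregations [2] produce Vandermonde matrices, which are often exponentially ill conditioned [3]. Valsesia, Fracastoro and Magli [1] proposed independent Gaussian weights instead, and reported small condition numbers on Erdős–Rényi graphs. They also proved that, on any graph, their matrix has full row rank almost surely when the sampled nodes are distinct [1, Theorem 2]. Every measurement therefore carries new information in exact arithmetic. This paper asks whether that information survives a polynomially small noise or rounding error in the measurements.

For directed graphs it need not, because the matrix can be triangular [4]. For undirected graphs one might expect that it does. The zero pattern is symmetric, the diagonal is nonzero, and the matrix has the same law as its transpose, so there is no preferred direction along which errors can grow. If the weights themselves are symmetric, the condition number is indeed polynomial [5], [6].

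We show that this expectation is false. Chance differences between the two weights of an edge can be amplified recursively, until the condition number is a stretched exponential (Theorem 1). Symmetry in law does exclude exponential growth (Theorem 2). Our examples have treewidth two, which is the smallest possible (Theorem 3).

Section II recalls the sampling scheme and earlier work. Section III describes the graphs that we use. Section IV proves and discusses the three theorems, and Section V concludes.

### Notation

$\mathbf A_{IJ}$ is the submatrix of $\mathbf A$ with rows $I$ and columns $J$. The singular values of a matrix with $m$ rows and at least $m$ columns are listed in *increasing* order, $\sigma_1\le\dots\le\sigma_m$, and $\kappa=\sigma_m/\sigma_1$. The letters $\xi$ and $\zeta$ denote standard normal and standard Cauchy variables, and $p_r(x)=r/(\pi(r^2+x^2))$ is the Cauchy density of scale $r$. The letter $C$ denotes absolute constants. A family of random variables $Y$ is $O_{\mathbb P}(1)$ if $\mathbb P[|Y|>u]\to0$ uniformly as $u\to\infty$. When it exists, $\tau(Y)=\lim_{u\to\infty}u\,\mathbb P[|Y|>u]$ is the *tail constant* of $Y$.

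## II. Background

### A. Randomized local aggregations

Let $\mathcal G(\mathcal V,\mathcal E)$ be a simple undirected graph with $n$ nodes.

**Definition 1.** The *Gaussian matrix* $\mathbf M$ of $\mathcal G$ has independent standard normal entries at all positions $(i,j)$ with $i=j$ or $\{i,j\}\in\mathcal E$, and zeros elsewhere.

In particular, $M_{ij}$ and $M_{ji}$ are independent. All principal submatrices of $\mathbf M$ are almost surely invertible, since their determinants are nonzero polynomials.

Let $\mathcal R\subseteq\mathcal V$ be a dominating set of $m$ distinct nodes. The multiplicity $g_j\ge1$ is the number of nodes of $\mathcal R$ equal or adjacent to $j$. The sampling matrix of [1] is

$$\mathbf\Phi=\mathbf M_{\mathcal R\mathcal V}\operatorname{diag}(g_j^{-1/2}).$$

Comparing Gram matrices gives

$$g_{\max}^{-1/2}\,\sigma_k(\mathbf M_{\mathcal R\mathcal R})\le\sigma_k(\mathbf\Phi)\le\sigma_k(\mathbf M_{\mathcal R\mathcal V}).\tag{1}$$

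Moreover, $\|\mathbf\Phi\|_F^2$ has mean $n$ and variance at most $2n$. Hence $1/2\le\sigma_m(\mathbf\Phi)^2\le2n$ with probability at least $1-8/n$, and it suffices to study the small singular values.

### B. Determinantal tools

Let $\mathbf G=\mathbf J^{-1}$, and let $\tilde{\mathbf G}$ be the inverse of $\mathbf J$ with row and column $i$ removed. Jacobi's identity for complementary minors gives, for $j\ne i$,

$$G_{ii}G_{jj}-G_{ij}G_{ji}=G_{ii}\tilde G_{jj}.\tag{2}$$

We also need Gurvits's inequality [7, Corollary 2.5 and Example 2.3]. Let $\mathbf A_1,\dots,\mathbf A_r$ be positive semidefinite $r\times r$ matrices with positive definite sum, and let $f(\mathbf x)=\det\sum_i x_i\mathbf A_i$. Then the coefficient of $x_1\cdots x_r$ in $f$ is at least

$$\frac{r!}{r^r}\,\inf_{\mathbf x>0}\frac{f(\mathbf x)}{x_1\cdots x_r}.\tag{3}$$

### C. Related work

Viswanath and Trefethen [4] proved that $\kappa^{1/n}\to2$ for triangular Gaussian matrices. Wegner [5] and Sankar, Spielman and Teng [6] obtained polynomial bounds for symmetric matrices with a random diagonal. Cheung and Cucker [8] showed that *componentwise* condition numbers are polynomial for every nonsingular zero pattern, which does not control $\kappa$.

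Rudelson and Zeitouni [9] and Cook [10] proved polynomial bounds on $\sigma_1$ under expansion or connectivity hypotheses, or after a large diagonal shift. Tikhomirov [11] treated arbitrary patterns with at most $d$ entries per row and column, where $d\ge n^\varepsilon$. He proved that $\sigma_1(\mathbf M-z\mathbf I)\ge\exp(-n^{1+o(1)}/d)$ for $|z|$ of order $\sqrt d$, and showed with a directed pattern that this is optimal. Han [12] used invariance under transposition to count small singular values at nonzero shifts. These results do not cover unshifted matrices on general sparse graphs. We know of no earlier superpolynomial example, and no subexponential bound, for the Gaussian matrix of an arbitrary undirected graph.

Several ideas below come from elsewhere. The operator in Lemma 1 is a variant of that of Kunz and Souillard [13]. Chains with negligible diagonal, whose logarithmic response is a random walk, underlie Dyson's singularity [14]. Related strong-disorder arguments have been used, nonrigorously, for bipartite hopping models in two dimensions [15]. Our task is to produce such chains, and to iterate them, when every nonzero entry has the same variance. The proof of Theorem 2 combines concentration of log-determinants, as studied in [16], with a capacity bound on principal minors in the spirit of [17].

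## III. Series-parallel constructions

This section describes the building blocks of the ill-conditioned graphs. Each block has two terminals and is summarized by a $2\times2$ random matrix.

### A. Two-ports

**Definition 2.** A *two-port* is a graph with terminals $s,t$ obtained from paths with at least three nodes by series and parallel compositions. If $I$ is its set of nonterminal nodes and $\partial=\{s,t\}$, its *response* is

$$\mathbf W=-\mathbf M_{\partial I}\mathbf M_{II}^{-1}\mathbf M_{I\partial}.$$

Two-ports are planar and have treewidth at most two. The matrices $\mathbf W$, $\mathbf W^T$ and $-\mathbf W$ have the same law. The entry $W_{st}$ is a nonzero rational function of $\mathbf M$, as one sees by keeping only the diagonal and one directed path from $s$ to $t$. It is also linear in row $s$, so

$$W_{st}=\rho\,\xi,\qquad\text{with }\rho>0\text{ independent of }\xi.\tag{4}$$

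Under parallel composition, independent responses add. We write $\mathcal H^{(N)}$ for $N$ copies of $\mathcal H$ in parallel.

For series composition, fix an integer *scale* $\Lambda\ge1$ and write responses as

$$\mathbf W=\Lambda\begin{pmatrix}a&b\\c&d\end{pmatrix}.$$

Put two-ports numbered $0,\dots,L+1$ in series, with junction $l$ between two-ports $l$ and $l+1$. Eliminate their interior nodes and divide by $\Lambda$. On the junctions $0,\dots,L$ this leaves a tridiagonal matrix $\mathbf J$ with

$$J_{l-1,l}=b_l,\qquad J_{l,l-1}=c_l,\qquad J_{ll}=d_l+a_{l+1}+\xi_l/\Lambda .$$

With $\mathbf G=\mathbf J^{-1}$, the composition has

$$\begin{aligned}a&=a_0-b_0G_{00}c_0,& b&=-b_0G_{0L}b_{L+1},\\ c&=-c_{L+1}G_{L0}c_0,& d&=d_{L+1}-c_{L+1}G_{LL}b_{L+1}.\end{aligned}\tag{5}$$

A *matching* is a set $\mu\subseteq\{1,\dots,L\}$ with no two consecutive elements. An element $l\in\mu$ covers junctions $l-1$ and $l$. Since $|G_{0L}|=\prod_{l=1}^L|b_l|/|\det\mathbf J|$, expanding the determinant gives

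$$\frac1{|G_{0L}|}\le\sum_\mu\ \frac{\prod_{l\in\mu}|c_l|}{\prod_{l\notin\mu}|b_l|}\prod_{v\text{ not covered by }\mu}|J_{vv}|.\tag{6}$$

### B. Frames and gain

Let $\mathcal B$ consist of $\Lambda$ three-node paths in parallel.

**Definition 3.** The *frame* $\mathcal F_L(\mathcal H)$ is the series composition of $\mathcal B$, then $L\ge1$ copies of $\mathcal H$, then $\mathcal B$. The *forward* and *backward gains* of a frame are $X=\log|b|$ and $X'=\log|c|$.

The idea of the construction is as follows. A frame can have a large gain in either direction, but rarely in both, and its diagonal responses stay of order one. Among many parallel copies, some amplify forward and others backward, so the diagonal responses become negligible in comparison. Along a chain of such bundles the gain behaves like a random walk without drift. This lets us double the typical gain while multiplying the number of nodes by a constant. A separate argument produces the first large gain.

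## IV. Theoretical analysis

We first construct the ill-conditioned graphs. We then prove the bound for all undirected graphs and the bound for forests.

### A. Ill-conditioned undirected graphs

**Theorem 1.** *There are absolute constants $\gamma,C>0$ with the following property. For all integers $k\ge1$ and $m\ge Ck$, there is a connected planar graph with $m$ nodes, treewidth at most two and maximum degree at most $C$ such that, for $\mathcal R=\mathcal V$,*

$$\sigma_k(\mathbf\Phi)\le\sigma_k(\mathbf M)\le\exp\big(-(m/k)^\gamma\big)$$

*with probability at least $1-\exp(-\sqrt{mk}/C)$.*

The proof uses seven lemmas. Lemmas 1–4 produce two-ports with negligible diagonal response. Lemmas 5–7 turn them into frames of large gain.

A *Cauchy chain* is a tridiagonal matrix with independent centered Cauchy entries, of scale $2$ on the diagonal and scale $1$ next to it. We treat Gaussian matrices and Cauchy chains together, using the following functions.

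| | $\varphi$ | $\chi(z)$ |
|---|---|---|
| Gaussian | density of $N(0,1/2)$ | $e^{-\lvert z\rvert}/\sqrt{2\pi}$ |
| Cauchy | $p_1$ | $1/(\pi(1+\lvert z\rvert))$ |

In both cases $\varphi*\varphi$ is the density of a diagonal entry. If $b$ is an off-diagonal entry and $q$ is its density, then $\chi(z)=\mathbb E\,q(z/b)$.

On $L^2(\mathbb R)$, let $\mathsf P$ be convolution with $\varphi$, let $\mathsf K$ have kernel $\chi(xy)$, and put $\mathsf T=\mathsf{PKP}$. Schur's test with the function $|x|^{-1/2}$ shows that $\mathsf K$ is bounded. Thus $\mathsf T$ is bounded, self-adjoint and positivity preserving.

**Lemma 1.** *Let $\mathbf J$ be the Gaussian matrix of a tree, or a Cauchy chain, and let $v_1,\dots,v_L$ be a path in its graph. As $u\to\infty$, the quantity $u\,\mathbb P[|(\mathbf J^{-1})_{v_1v_L}|>u]$ increases to*

$$2\langle\varphi,\mathsf Q_L\mathsf T\mathsf Q_{L-1}\cdots\mathsf T\mathsf Q_1\varphi\rangle .$$

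*Each $\mathsf Q_l$ is convolution with a probability measure, and it is the identity if the path contains all nodes.*

*Proof.* Put $j=v_L$. Let $\mathbf x$ be the vector with $x_j=1$ that is annihilated by all rows except row $j$. Column $j$ of $\mathbf J^{-1}$ is $\mathbf x/r$, where $r=\sum_iJ_{ji}x_i$. Given the other rows, $r$ is a centered Gaussian or Cauchy variable, so its density is even and decreases away from zero. By monotone convergence, the quantity in the statement increases to

$$2\,\mathbb E\big[|x_{v_1}|\,(\varphi*\varphi)(r-J_{jj})\big].\tag{7}$$

Eliminate the nodes outside the path. This adds an independent variable to the $l$th diagonal entry, and we let $\mathsf Q_l$ be convolution with its law. Write $\alpha_l,b_l,c_l$ for the resulting diagonal, superdiagonal and subdiagonal entries, and set

$$r_1=\alpha_1,\qquad r_{l+1}=\alpha_{l+1}-b_lc_l/r_l,\qquad \Pi_l=\prod_{i<l}|b_i/r_i|.$$

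Then $r=r_L$ and $|x_{v_1}|=\Pi_L$.

Define $f_l$ by $\mathbb E[\Pi_lh(r_l)]=\int hf_l$ for all $h\ge0$. The substitution $y=-b_lc_l/r_l$ in the integral over $c_l$ gives

$$\mathbb E[\Pi_{l+1}h(-b_lc_l/r_l)]=\iint h(y)\chi(yr)f_l(r)\,dr\,dy .$$

Therefore $f_1=\mathsf{PQ}_1\varphi$ and $f_{l+1}=\mathsf{PQ}_{l+1}\mathsf{PK}f_l$. Expression (7) equals $2f_L(0)$, and $(\mathsf Ph)(0)=\langle\varphi,h\rangle$. ∎

**Lemma 2.** *Let $\mathbf G$ be the inverse of the Gaussian matrix of a path with $L\ge2$ nodes. Its four corner entries have the same tail constant $\tau_L\in[1/2,\sqrt{2/\pi}]$. For any two distinct corner entries $Y,Y'$,*

$$\limsup_{u\to\infty}u\,\mathbb P[|Y|>u,\ |Y'|>u]\le\varepsilon_L,\qquad\text{where }\varepsilon_L\to0\text{ as }L\to\infty.$$

*Proof.* Let $x_0=0$ and $x_1=1$, and extend $\mathbf x$ so that the first $L-1$ rows annihilate it. Put $R_l=(x_{l-1}^2+x_l^2)^{1/2}$. Then $x_{l+1}=R_l\zeta_l$ with independent $\zeta_l$. The last column of $\mathbf G$ is $\mathbf x/(R_L\xi)$, with $\xi$ independent of $\mathbf x$. Hence

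$$\tau(G_{1L})=\sqrt{2/\pi}\;\mathbb E[1/R_L],\qquad\tau(G_{LL})=\sqrt{2/\pi}\;\mathbb E[|x_L|/R_L].$$

Define $\phi_l\in[0,\pi/2]$ by $\tan\phi_l=|x_l/x_{l-1}|$. Since $\tan\phi_{l+1}=|\zeta_l|/\sin\phi_l$, the vector $(\phi_2,\dots,\phi_L)$ has density $w\prod_{l=2}^{L-1}\sin\phi_l$, where

$$w=(2/\pi)^{L-1}\prod_{l=2}^{L-1}\big(1-\cos^2\phi_l\,\sin^2\phi_{l+1}\big)^{-1}.$$

Now $|x_L|/R_L=\sin\phi_L$ and $1/R_L=\sin\phi_L\prod_{l=2}^L\cot\phi_l$, so

$$\mathbb E[1/R_L]=\int w\prod_{l=2}^L\cos\phi_l,\qquad\mathbb E[|x_L|/R_L]=\int w\prod_{l=2}^L\sin\phi_l .$$

The substitution $\phi_l\mapsto\pi/2-\phi_{L+2-l}$ preserves $w$ and exchanges these integrals. Reflecting the path handles the other two corners. Since $\tan\phi_L\ge|\zeta_{L-1}|$, we have $2/\pi\le\mathbb E\sin\phi_L\le1$, which gives the range of $\tau_L$.

For the joint tails, use $R_l^2\ge2|x_lx_{l-1}|$. The quantity $\log|x_l|+\frac12\log|x_{l-1}|$ then has increments at least $\frac12\log2+\log|\zeta_l|$. As $\mathbb E\log|\zeta|=0$, it tends to infinity almost surely, and so does $R_l$. Consequently

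$$u\,\mathbb P[|G_{1L}|>u,\ |G_{LL}|>u]\le\mathbb E\min(1,1/R_L)\longrightarrow0\qquad(L\to\infty).$$

By reflection and transposition, this covers any two corners in one row or one column.

Finally, put $D=G_{11}G_{LL}-G_{1L}G_{L1}$. Using (2) and integrating first over $M_{11}$ and then over $M_{LL}$ gives $\mathbb E|D|^{3/4}\le C$. Thus $\mathbb P[|D|>u^2/2]\le Cu^{-3/2}$. If $|D|\le u^2/2$ and two opposite corners exceed $u$ in modulus, then a third exceeds $u/2$. This reduces opposite corners to the previous case. ∎

On a Gaussian path, then, the off-diagonal corners are exactly as heavy-tailed as the diagonal ones. On a Cauchy chain they are heavier.

**Lemma 3.** *Let $\mathbf G$ be the inverse of a Cauchy chain of order $L$. Then $\tau(G_{11})=\tau(G_{LL})\le1/\pi$, while $\tau(G_{1L})=\tau(G_{L1})$ is finite and tends to infinity along odd $L$.*

*Proof.* Lemma 1 gives $\tau(G_{11})\le2\|p_1\|_2^2=1/\pi$ and $\tau(G_{1L})=2\langle p_1,\mathsf T^{L-1}p_1\rangle$. Put $\psi(u)=\mathbb E(1+u|\zeta\zeta'|)^{-1}$, with $\zeta,\zeta'$ independent. Then

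$$\pi\langle p_r,p_s\rangle=\frac1{r+s},\qquad\pi\langle p_r,\mathsf Tp_s\rangle=\psi\big((r+1)(s+1)\big).$$

The variable $|\zeta\zeta'|$ has the law of its reciprocal, and its density is $4\log y/(\pi^2(y^2-1))$. Partial fractions and the integral [18, Sec. 4.232]

$$\int_0^\infty\frac{\log y\,dy}{(y-1)(y+u)}=\frac{\pi^2+\log^2u}{2(1+u)}$$

give

$$\psi(u)=\frac1{u+1}+\frac{2u\log^2u}{\pi^2(u^2-1)} .$$

Take $f=p_1+4p_{15}$. Then $\pi\|f\|_2^2=23/15<1.534$, whereas

$$\pi\langle f,\mathsf Tf\rangle=\psi(4)+8\psi(32)+16\psi(256)>0.303+8(0.106)+16(0.028)=1.599 .$$

Jensen's inequality for the spectral measure of $f$ yields $\langle f,\mathsf T^{2j}f\rangle\ge1.04^{2j}\|f\|_2^2$. Since $0\le f\le61p_1$ and $\mathsf T$ preserves positivity, $\langle p_1,\mathsf T^{2j}p_1\rangle\to\infty$. ∎

Call a random $2\times2$ matrix *realizable* if it is the limit in law of $\mathbf W(\mathcal H_\Lambda)/\Lambda$ for some two-ports $\mathcal H_1,\mathcal H_2,\dots$.

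**Lemma 4.** *For independent $\zeta,\zeta'$, the matrix $\begin{pmatrix}0&\zeta\\\zeta'&0\end{pmatrix}$ is realizable.*

*Proof.* Realizability is preserved by four operations:

- independent sums, by parallel composition;
- multiplication by a constant $\lambda>0$, by using $\mathcal H_{\lceil\lambda\Lambda\rceil}$;
- limits in law, by a diagonal argument;
- the series rule (5) without the terms $\xi_l/\Lambda$, by continuity, provided the limiting $\mathbf J$ is almost surely invertible.

*Step 1: a matrix of four independent standard Cauchy entries is realizable.* Let $\mathbf W$ be the response of a path with $L$ interior nodes. Each entry $W_e$ is a corner entry from Lemma 2, multiplied by two standard normals that are independent of each other and of $\mathbf G$. Hence $u\,\mathbb P[|W_e|>u]$ increases to $2\tau_L/\pi$, and the joint tail bound of Lemma 2 holds with $C\varepsilon_L$. Since $W_e$ is symmetric,

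$$\Lambda\big(1-\mathbb Ee^{\mathrm i\theta W_e/\Lambda}\big)\to\tau_L|\theta|\qquad(\Lambda\to\infty),$$

locally uniformly in $\theta$. For $e\ne f$,

$$\Lambda\,\mathbb E\Big[\min\Big(1,\frac{|W_e|}\Lambda\Big)\min\Big(1,\frac{|W_f|}\Lambda\Big)\Big]=\int_0^1\!\!\int_0^1\Lambda\,\mathbb P[|W_e|>u\Lambda,\ |W_f|>v\Lambda]\,du\,dv .$$

The integrand is at most $1/\max(u,v)$, which is integrable, and its upper limit is at most $C\varepsilon_L/\min(u,v)$. Taking the geometric mean of these bounds shows that the upper limit of the integral is at most $C\sqrt{\varepsilon_L}$.

For complex numbers $z_e$ of modulus one,

$$\Big|1-\prod_ez_e-\sum_e(1-z_e)\Big|\le\sum_{e<f}|1-z_e||1-z_f| .$$

It follows that, uniformly for $(\theta_e)$ in a bounded set,

$$\Lambda\big(1-\mathbb Ee^{\mathrm i\sum_e\theta_eW_e/\Lambda}\big)=\tau_L\sum_e|\theta_e|+O(\sqrt{\varepsilon_L})+o(1).$$

Take $\lceil\Lambda/\tau_L\rceil$ copies in parallel, and let $L$ tend to infinity slowly enough with $\Lambda$. As $\tau_L\ge1/2$, the characteristic function tends to $\exp(-\sum_e|\theta_e|)$.

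*Step 2.* Compose $L+2$ independent matrices from Step 1 in series. Then $\mathbf J$ is a Cauchy chain of order $L+1$, and the other variables in (5) are independent standard Cauchy variables. Add $N$ independent copies of the result.

In every copy, condition on everything except $a_0,b_0,c_{L+1},d_{L+1}$. The off-diagonal entries of the sum are now *independent* Cauchy variables, with scales $\sum|G_{0L}b_{L+1}|$ and $\sum|G_{L0}c_0|$. The diagonal entries are Cauchy variables with scales $N+\sum|G_{00}c_0|$ and $N+\sum|G_{LL}b_{L+1}|$. All four sums run over the copies.

If $0<\tau(Y)<\infty$ and $\zeta$ is independent of $Y$, integration over $\zeta$ gives $\mathbb P[|Y\zeta|>u]\sim2\tau(Y)\log u/(\pi u)$. Truncation at $N\log^2N$ and Chebyshev's inequality then show that a sum of $N$ independent copies of $|Y\zeta|$, divided by $N\log^2N$, tends to $\tau(Y)/\pi$ in probability.

Divide the summed matrix by $\tau(G_{0L})N\log^2N/\pi$. As $N\to\infty$, the off-diagonal scales tend to $1$ and the diagonal scales tend to $\tau(G_{00})/\tau(G_{0L})$. By Lemma 3, this ratio can be made arbitrarily small. ∎

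In the next lemma, all bounds are uniform in the scale $\Lambda$ and in the two-port $\mathcal H$.

**Lemma 5.** *(a) Over all frames, the variables $a$, $d$ and $bc$ are $O_{\mathbb P}(1)$.*

*(b) Fix $L$ and $N$, and let $\mathcal H$ be a frame. In $\mathcal F_L(\mathcal H^{(N)})$, let $\beta_l$ and $\beta_l'$ be the largest forward and backward gains among the $N$ copies of $\mathcal H$ in position $l$. Then the forward gain of $\mathcal F_L(\mathcal H^{(N)})$ is at least*

$$\min_\mu\Big(\sum_{l\notin\mu}\beta_l-\sum_{l\in\mu}\beta_l'\Big)-O_{\mathbb P}(1),\tag{8}$$

*where $\mu$ ranges over matchings and the error bound depends only on $L$ and $N$.*

*Proof.* Each entry of $\mathbf W(\mathcal B)/\Lambda$ has the law of $Z=\zeta\,\Lambda^{-1}\sum_{i\le\Lambda}|\xi_i|$. Hence $Z$ and $1/(Z+x)$ are $O_{\mathbb P}(1)$, uniformly in $\Lambda$ and $x\in\mathbb R$.

(a) We have $G_{00}=1/(d_0+x)$ with $x$ independent of $d_0$, so $G_{00}=O_{\mathbb P}(1)$. The same argument with $a_{L+1}$ applies to $G_{LL}$, and to $\tilde G_{LL}$ after junction $0$ is removed. By (2), $G_{0L}G_{L0}=O_{\mathbb P}(1)$. Now use (5).

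(b) By (a), every $J_{vv}$ is $O_{\mathbb P}(1)$. Clearly $|c_l|\le Ne^{\beta_l'}$. By (4), $b_l$ has the form $\sum_{i\le N}\rho_i\xi_i$, with $e^{\beta_l}=\max_i\rho_i|\xi_i|$. Conditioning on the $\rho_i$ shows that $e^{\beta_l}/|b_l|=O_{\mathbb P}(1)$. Insert these estimates into (6), and use (5) with $1/|b_0b_{L+1}|=O_{\mathbb P}(1)$. ∎

**Lemma 6.** *For every $T$, there are a scale $\Lambda$ and a frame at that scale with $\mathbb P[X\ge T]\ge1/10$.*

*Proof.* Let $\mathcal H_\Lambda$ realize the matrix of Lemma 4. Consider $\mathcal F_L(\mathcal H_\Lambda)$ for a fixed even $L$. As $\Lambda\to\infty$, $J_{vv}\to0$ in probability for $0<v<L$. So only two terms of (6) survive, those in which $\mu$ is the set of even indices or the set of odd indices. Up to a term that tends to zero in probability,

$$e^{-X}\le\frac{|d_0|+|a_{L+1}|}{|b_0b_{L+1}|}\,e^{-\min(S,S')},$$

where

$$S=\sum_{l\text{ odd}}\log|b_l|-\sum_{l\text{ even}}\log|c_l|,\qquad S'=\sum_{l\text{ even}}\log|b_l|-\sum_{l\text{ odd}}\log|c_l|$$

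and $1\le l\le L$. The prefactor exceeds a suitable absolute constant $u$ with probability at most $1/20$.

In the limit, $S$ and $S'$ are independent, and each is a sum of $L$ independent copies of the symmetric variable $\log|\zeta|$. By the central limit theorem, we can choose $L$ so that both exceed $T+\log(2u)$ with probability greater than $1/5$. Now take $\Lambda$ large. ∎

**Lemma 7.** *Let $p=10^{-13}$. There are absolute constants $T_0\ge1$ and $C$ such that the following holds at every scale $\Lambda$. If a frame $\mathcal H$ satisfies $\mathbb P[X\ge T]\ge p$ with $T\ge T_0$, then some frame $\mathcal H'$ satisfies $\mathbb P[X\ge2T]\ge p$. It has at most $C$ times as many nodes as $\mathcal H$, and its maximum degree is at most the larger of $C\Lambda$ and that of $\mathcal H$.*

*Proof.* Set

$$\theta=10^{-3},\qquad r=100,\qquad L=2^r,\qquad K=24rL,\qquad q_0=p^K/2 .$$

Let $\mathcal H_1=\mathcal F_K(\mathcal H)$. We will take $\mathcal H'$ to be $\mathcal H_1$, $\mathcal F_2(\mathcal H_1^{(N)})$ or $\mathcal F_L(\mathcal H_1^{(N)})$, with $N\le2/q_0$. A frame has at least $\Lambda+2$ nodes and its terminals have degree $\Lambda$, so the claims on size and degree follow. By Lemma 5, we may choose $T_0$ so large that the error in (8) exceeds $T$ with probability at most $p$ in all these cases.

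Let $X,X'$ now be the gains of $\mathcal H_1$, and put $F(x)=\mathbb P[X>xT]$. By (4), $F$ is continuous. If $F(2)\ge p$ we are done, so assume $F(2)<p$.

*A lower bound on the tail.* Apply (8) to $\mathcal H_1$, with $N=1$. By Lemma 5(a), each $\beta_l+\beta_l'$ is bounded above by $O_{\mathbb P}(1)$, so $X\ge\sum_{l\le K}\beta_l-O_{\mathbb P}(1)$. With probability at least $p^K$, all the $\beta_l$ are at least $T$. Increasing $T_0$ if necessary, we obtain

$$F(K/2)\ge q_0,\qquad\mathbb P[X>2T,\ X'>2T]\le q_0^2.\tag{9}$$

The second inequality is Lemma 5(a) for $\mathcal H_1$.

*Approximate independence.* Fix $x\in[2,K/2]$ and put $q=F(x)$. Compare the law of $(\max(X/T,x),\max(X'/T,x))$ with the product of its two equal marginals. On $(x,\infty)^2$, their difference has total variation norm at most $q_0^2+q^2$. Since the marginals agree, the same bound holds on each of the other three pieces of $[x,\infty)^2$. So the two laws can be coupled with failure probability at most $4q^2$.

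Let $\beta,\beta'$ be the largest gains among $N$ copies of $\mathcal H_1$. Except with probability $4Nq^2$, we then have

$$\big(\max(\beta/T,x),\ \max(\beta'/T,x)\big)=(U,U'),\tag{10}$$

where $U,U'\ge x$ are independent, each with distribution function $(1-F(y))^N$ for $y\ge x$.

*Case 1: $F(x+3)\ge F(x)/2$ for some $x\in[2,K/2]$.* Take $N=\lceil1/q\rceil$ with $q=F(x)<p$. Then $\mathbb P[U'=x]\ge1/3$ and $\mathbb P[U>x+3]\ge1-e^{-1/2}>1/3$. In $\mathcal F_2(\mathcal H_1^{(N)})$, with probability at least $3^{-4}-16p$, both $\beta_l$ exceed $(x+3)T$ and both $\beta_l'$ are at most $xT$. The minimum in (8) is then

$$\min(\beta_1+\beta_2,\ \beta_2-\beta_1',\ \beta_1-\beta_2')\ge3T .$$

This settles Case 1.

*Case 2: $F(x+3)<F(x)/2$ for all $x\in[2,K/2]$.* There is $x_*\in[K/4,K/3]$ with $F(x_*+\theta)\ge F(x_*)/2$. Otherwise $F(K/2)\le2^{-80K}<q_0$, contrary to (9).

Put $q_*=F(x_*)$ and $N=\lceil1/q_*\rceil$. The hypothesis of this case gives

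$$q_*\le2^{1-2rL},\qquad F(x_*+6r)\le q_*/L^2,\qquad F(x_*-6r)\ge L^2q_* .$$

By continuity, $F(x)=L^2q_*$ for some $x\in[x_*-6r,x_*]$.

Apply (10), with this $x$, independently at the $L$ positions of $\mathcal F_L(\mathcal H_1^{(N)})$. The total failure probability is at most $8L^5q_*\le p$. Moreover,

$$\mathbb P[U=x]+\mathbb P[U>x_*+6r]\le e^{-L^2}+2/L^2\le3/L^2 .$$

Put $V=\min(U,x_*+6r)$. Since $6/L\le p$, except with probability $2p$ we have $\beta_l=TV_l$ and $\beta_l'=TV_l'$ for all $l$, where the $V_l,V_l'$ are $2L$ independent copies of $V$. They satisfy

$$|V-x_*|\le6r,\qquad\mathbb P[V\le x_*]\ge1/3,\qquad\mathbb P[V>x_*+\theta]\ge1/3 .$$

It remains to bound $\sum_{l\notin\mu}V_l-\sum_{l\in\mu}V_l'$ from below for all matchings $\mu$. Put $h=L/2$. If $|\mu|<h$, this value is at least $2x_*-6rL\ge3$. If $|\mu|=h$, then $\mu=\{1,3,\dots,2j-1\}\cup\{2j+2,2j+4,\dots,2h\}$ for some $0\le j\le h$, and the value is

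$$\sum_{i\le j}(V_{2i}-V'_{2i-1})+\sum_{i>j}(V_{2i-1}-V'_{2i})=:S_j+S'_{h-j}.$$

Here $S$ and $S'$ are independent random walks. Their steps are symmetric, bounded by $12r$, and have variance at least $2\theta^2/9$. Let $A^2=\operatorname{Var}S_h$, so that $A\ge\theta\sqrt L/3>10^{11}$.

Since $\mathbb P[\xi\ge3\sqrt2]>1.1\cdot10^{-5}$, the Berry–Esseen theorem gives $\mathbb P[S_{h/2}\ge3A]\ge10^{-5}$. By Kolmogorov's inequality, each of the events

$$\min_{j\le h/2}S_j\ge-A,\qquad\min_{h/2\le j\le h}(S_j-S_{h/2})\ge-A$$

has probability at least $1/2$. All three events are increasing in the steps, so by Harris's inequality they hold together with probability at least $10^{-6}$. In that case $S_j\ge-A$ for all $j$, and $S_j\ge2A$ for $j\ge h/2$.

Both walks have this property with probability at least $10^{-12}=10p$, and then $S_j+S'_{h-j}\ge A\ge3$ for every $j$. By (8), the gain is at least $2T$ with probability at least $10p-2p-p$. ∎

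*Proof of Theorem 1.* Apply Lemma 6 with $T=T_0$. This fixes $\Lambda$ and an initial frame. Each application of Lemma 7 doubles $T$ and multiplies the size by at most a constant. Hence there is an absolute $\gamma_0>0$ such that, for every large $\ell$, some frame with at most $\ell$ nodes and maximum degree at most $C$ satisfies $\mathbb P[X\ge\ell^{\gamma_0}]\ge p$.

Let $\mathcal H^\circ$ be this frame without its terminals. It is connected, and its Gaussian matrix is $\mathbf M_{II}$. We have

$$\Lambda e^X\le\frac{\|\mathbf M_{sI}\|\,\|\mathbf M_{It}\|}{\sigma_1(\mathbf M_{II})},\qquad\mathbb E\big[\|\mathbf M_{sI}\|\,\|\mathbf M_{It}\|\big]\le\Lambda .$$

By Markov's inequality, with probability at least $p/2$,

$$\sigma_1(\mathbf M_{II})\le\epsilon:=(2/p)\exp(-\ell^{\gamma_0}).$$

Call a copy of $\mathcal H^\circ$ *bad* if this inequality holds.

Take $\ell=\lfloor\sqrt{m/k}\rfloor$ and a path with $\nu=\lfloor m/(2\ell+1)\rfloor\ge\sqrt{mk}/4$ nodes. Attach two copies of $\mathcal H^\circ$ to each of its nodes, by one edge each. Then lengthen the path until the graph has $m$ nodes. This graph has all the required structural properties.

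Suppose that both copies at a path node are bad. They support a two-dimensional space of vectors $\mathbf y$ for which $\mathbf y^T\mathbf M$ has norm at most $\epsilon\|\mathbf y\|$ on the two copies. The only other nonzero coordinate of $\mathbf y^T\mathbf M$ is at the path node, and some unit vector of this space makes it vanish.

Different path nodes give vectors $\mathbf y$ with disjoint supports, and likewise for $\mathbf y^T\mathbf M$. So $k$ such nodes imply $\sigma_k(\mathbf M)\le\epsilon$. Each of the $\nu$ nodes qualifies independently with probability at least $p^2/4$. When $m/k$ is large, Chernoff's bound gives at least $\nu p^2/8\ge k$ of them, except with probability $\exp(-\nu p^2/32)$. The theorem follows from (1), with $\gamma=\gamma_0/3$. ∎

### B. A bound for every undirected graph

**Theorem 2.** *For every undirected graph and every dominating set $\mathcal R$ of $m$ distinct nodes, with probability at least $1-m^{-2}$,*

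$$\sigma_k(\mathbf\Phi)\ge g_{\max}^{-1/2}\exp\Big(-C\sqrt{\frac mk\log\frac{em}k}\,\Big)\qquad\text{for all }1\le k\le m .$$

By (1), it suffices to consider the Gaussian matrix $\mathbf M$ of a graph with $m$ nodes. Write $\mathbf G=\mathbf M^{-1}$. Symmetry of the graph enters only through the following lemma.

**Lemma 8.** *If $|I|=|J|=k$, then $\mathbb E\log|\det\mathbf G_{IJ}|\le Ck$.*

*Proof.* We may assume that the minor is not identically zero. Put $S=I\cup J$, $P=I\setminus J$ and $Q=J\setminus I$. The Schur complement of $\mathbf M$ on $S$ is $\mathbf B+\operatorname{diag}(\xi_i)_{i\in S}$, with $\mathbf B$ independent of the $\xi_i$. Let $D$ be its determinant. As $P$ and $Q$ are disjoint, Jacobi's identity gives

$$|\det\mathbf G_{IJ}\det\mathbf G_{JI}|=|\det\mathbf B_{PQ}\det\mathbf B_{QP}|/D^2 .$$

Let $\Delta$ be the largest modulus of a principal minor of $\mathbf B$, including the empty minor $1$. We claim that

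$$|\det\mathbf B_{PQ}\det\mathbf B_{QP}|\le(2e)^{2k}\Delta^2.\tag{11}$$

This is trivial if $P$ is empty. Otherwise restrict $\mathbf B$ to $P\cup Q$, call its columns $\mathbf b_i$, and apply (3) to $\mathbf A_i=\mathbf b_i\mathbf b_i^T+\mathbf e_i\mathbf e_i^T$. By the Cauchy–Binet formula, the coefficient of $\prod_ix_i$ is the sum of the squared principal minors, which is at most $4^k\Delta^2$. The same formula gives

$$f(\mathbf x)\ge(\det\mathbf B_{PQ})^2\prod_{i\in Q}x_i^2+(\det\mathbf B_{QP})^2\prod_{i\in P}x_i^2\ge2|\det\mathbf B_{PQ}\det\mathbf B_{QP}|\prod_{i\in P\cup Q}x_i .$$

Since $r!/r^r\ge e^{-r}$ and $r=|P\cup Q|\le2k$, this proves (11).

Next, $D$ is affine in each $\xi_i$, and its coefficients are the principal minors of $\mathbf B$. Apply the elementary bound $\mathbb E\log|u+v\xi|\ge\log\max(|u|,|v|)-C$ one variable at a time. This gives $\mathbb E[\log|D|\mid\mathbf B]\ge\log\Delta-Ck$. Therefore

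$$\mathbb E\log|\det\mathbf G_{IJ}|+\mathbb E\log|\det\mathbf G_{JI}|\le Ck .$$

The two terms are equal because $\mathbf M$ and $\mathbf M^T$ have the same law. ∎

*Proof of Theorem 2.* Let $Y$ be the logarithm of the modulus of a minor of $\mathbf M$ that is not identically zero. Given all of its rows but one, $Y$ is a constant plus $\log|\xi|$. Expose the rows in order. By Jensen's inequality, the conditional moment generating function of each martingale increment is at most that of $\log|\xi|-\mathbb E\log|\xi|$. Hence

$$\mathbb Ee^{\lambda(Y-\mathbb EY)}\le e^{Cm\lambda^2}\qquad(|\lambda|\le1/2).$$

Up to sign, every minor of $\mathbf G$ is a ratio of two minors of $\mathbf M$. Lemma 8 and the Cauchy–Schwarz inequality give

$$\mathbb E|\det\mathbf G_{IJ}|^\lambda\le\exp(C\lambda k+Cm\lambda^2)\qquad(0<\lambda\le1/4).$$

Put $h=k\log(em/k)\le m$ and $\lambda=\frac14\sqrt{h/m}$. The product of the $k$ largest singular values of $\mathbf G$ is the norm of its matrix of $k\times k$ minors. Thus $\sigma_k(\mathbf M)^{-k}\le\sum_{I,J}|\det\mathbf G_{IJ}|$, and

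$$\mathbb E\,\sigma_k(\mathbf M)^{-\lambda k}\le\binom mk^2e^{C\lambda k+Cm\lambda^2}\le e^{Ch}.$$

By Markov's inequality, $\sigma_k(\mathbf M)\ge\exp(-C\sqrt{mh}/k)$ except with probability $e^{-3h}\le m^{-3}$. Sum over $k$. ∎

### C. Forests

**Theorem 3.** *Suppose that $\mathcal R$ induces a forest. Then, for all $i,j\in\mathcal R$ and all $u,\epsilon>0$,*

$$\mathbb P\big[|(\mathbf M_{\mathcal R\mathcal R}^{-1})_{ij}|>u\big]\le\frac{\sqrt{2/\pi}}u,\qquad\mathbb P[\sigma_1(\mathbf\Phi)\le\epsilon]\le2m^2\sqrt{g_{\max}}\;\epsilon .$$

The constant $\sqrt{2/\pi}$ is optimal, as a single node shows.

*Proof.* Consider the Gaussian operator $\mathsf T$. By Lemmas 1 and 2, $\|\mathsf T^l\varphi\|_2^2=\tau_{2l+1}/2$ is bounded in $l$. By positivity, $\|\mathsf T^lf\|_2$ is bounded whenever $|f|$ is at most a multiple of $\varphi$. Such functions are dense in $L^2$, so the spectral theorem gives $\|\mathsf T\|\le1$.

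Each $\mathsf Q_l$ is a contraction. Lemma 1 therefore gives the first inequality, with constant $2\|\varphi\|_2^2=\sqrt{2/\pi}$. Entries between different components vanish.

With $\mathbf G=\mathbf M_{\mathcal R\mathcal R}^{-1}$, it follows that

$$\mathbb P[\|\mathbf G\|_F\ge u]\le\sum_{i,j}\mathbb E\min(1,G_{ij}^2/u^2)\le2m^2/u .$$

Now apply (1). ∎

### D. Discussion

Take $\mathcal R=\mathcal V$, and let $\kappa_n$ be the largest median condition number over undirected graphs with $n$ nodes. After decreasing $\gamma$ slightly, Theorems 1 and 2 give, for large $n$,

$$\exp(n^\gamma)\le\kappa_n\le\exp\big(C\sqrt{n\log n}\big).$$

Inverting the measurements can therefore lose a number of digits that is a power of $n$, though never a number proportional to $n$.

The phenomenon persists under undersampling. Attach any number of unsampled leaves to a path node in the proof of Theorem 1. The vectors $\mathbf y$ are unaffected, so the same bound holds for every $n\ge m$, without the degree bound.

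A large minimum multiplicity and a small dominating set do not prevent it either. Take the graph of Theorem 1 with $k=g+1$, add $g$ nodes adjacent to all others, and sample every node. Now $g_{\min}>g$, and a single node dominates the graph. The vectors $\mathbf y$ span a space of dimension $g+1$, which contains a unit vector orthogonal to the $g$ new columns. Hence $\sigma_1(\mathbf\Phi)\le\exp(-(m/(g+1))^\gamma)$ with high probability. This is a stretched exponential even when $g$ is of order $n^{0.99}$. It is consistent with the restricted isometry theorem of [1], which concerns sufficiently sparse signals only.

The cause is the independence of the two weights on an edge. If adjacent sampled nodes share their weight, so that $M_{ij}=M_{ji}$, Wegner's estimate [5] gives $\mathbb P[\sigma_1(\mathbf M_{\mathcal R\mathcal R})\le\epsilon]\le Cm\epsilon$ on every graph.

We have not determined the worst-case exponent, only that it lies in $(0,1/2]$. The value of $\gamma$ given by the proof is extremely small and the graphs are far too large to simulate, so Theorem 1 rules out a universal polynomial guarantee without predicting behavior at practical sizes. Our graphs are also irregular, and we do not know whether regular graphs can behave in the same way.

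## V. Conclusions

The almost sure full rank of randomized local aggregations has no polynomial quantitative version on undirected graphs. The worst-case condition number is a stretched exponential, and such growth already occurs on planar graphs of bounded degree and treewidth two. Polynomial conditioning does hold when the sampled nodes induce a forest, or when adjacent sampled nodes share their weights.

## References

[1] D. Valsesia, G. Fracastoro, and E. Magli, "Sampling of graph signals via randomized local aggregations," *IEEE Trans. Signal Inf. Process. Netw.*, vol. 5, no. 2, pp. 348–359, 2019; arXiv:1804.06182.

[2] A. G. Marques, S. Segarra, G. Leus, and A. Ribeiro, "Sampling of graph signals with successive local aggregations," *IEEE Trans. Signal Process.*, vol. 64, no. 7, 2016.

[3] V. Y. Pan, "How bad are Vandermonde matrices?" *SIAM J. Matrix Anal. Appl.*, vol. 37, no. 2, 2016.

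[4] D. Viswanath and L. N. Trefethen, "Condition numbers of random triangular matrices," *SIAM J. Matrix Anal. Appl.*, vol. 19, no. 2, 1998.

[5] F. Wegner, "Bounds on the density of states in disordered systems," *Z. Phys. B*, vol. 44, 1981.

[6] A. Sankar, D. A. Spielman, and S.-H. Teng, "Smoothed analysis of the condition numbers and growth factors of matrices," *SIAM J. Matrix Anal. Appl.*, vol. 28, no. 2, 2006.

[7] L. Gurvits, "Van der Waerden/Schrijver-Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials: One theorem for all," *Electron. J. Combin.*, vol. 15, 2008; arXiv:0711.3496.

[8] D. Cheung and F. Cucker, "Componentwise condition numbers of random sparse matrices," arXiv:0807.0956.

[9] M. Rudelson and O. Zeitouni, "Singular values of Gaussian matrices and permanent estimators," *Random Struct. Algorithms*, vol. 48, 2016.

[10] N. Cook, "Lower bounds for the smallest singular value of structured random matrices," *Ann. Probab.*, vol. 46, 2018.

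[11] K. Tikhomirov, "On pseudospectrum of inhomogeneous non-Hermitian random matrices," arXiv:2307.08211.

[12] Y. Han, "The circular law for non-Hermitian random band matrices up to bandwidth $N^{2/3+c}$," arXiv:2508.18143.

[13] H. Kunz and B. Souillard, "Sur le spectre des opérateurs aux différences finies aléatoires," *Commun. Math. Phys.*, vol. 78, 1980.

[14] F. J. Dyson, "The dynamics of a disordered linear chain," *Phys. Rev.*, vol. 92, 1953.

[15] O. Motrunich, K. Damle, and D. A. Huse, "Particle-hole symmetric localization in two dimensions," *Phys. Rev. B*, vol. 65, 064206, 2002.

[16] K. P. Costello and V. Vu, "Concentration of random determinants and permanent estimators," *SIAM J. Discrete Math.*, vol. 23, 2009.

[17] N. Anari and S. Oveis Gharan, "A generalization of permanent inequalities and applications in counting and optimization," in *Proc. STOC*, 2017.

[18] I. S. Gradshteyn and I. M. Ryzhik, *Table of Integrals, Series, and Products*, 7th ed. Academic Press, 2007.
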